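\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\Pp}{\operatorname{P}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\title{Directed and Chain Graph Markov Properties in Generative Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
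\begin{document}
\maketitle

\begin{abstract}
The discrimination functions of undirected Markov classifiers are known to be
the solutions of a system of linear difference equations. We extend this
characterization to a class of chain graphs that includes every Bayesian
network, where the linear space becomes a finite union of polyhedral cones.
Among all chain graphs we determine those whose discrimination functions form
a linear space, and we show that no collection of conditional independences
yields linear spaces of a new kind. As an application we prove that the
perfectness condition of Roos et al.\ is necessary for the conditional
likelihood to have no spurious local suprema, and that a single $V$-structure
can make discriminative estimation from complete data NP-hard.
\end{abstract}

\section{Introduction}

A generative classifier models the predictors together with the class, but its
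predictions depend only on the posterior log-odds, called the discrimination
function. The expressive power of a model is therefore determined by the set
of discrimination functions that it can induce.

\cite{varando18} found this set for undirected Markov classifiers: it is a
linear space defined by second order difference equations. For Bayesian
networks, \cite{heckerman97} observed that it is contained in a space of
polynomials, and \cite{ling02} bounded the order of the representable XORs.
\cite{varando15} proved that for Bayesian augmented naive Bayes (BAN)
classifiers without $V$-structures the polynomials give exactly the induced
decisions; with $V$-structures they obtained an inclusion. \cite{wettig03} and
\cite{roos05} proved that a network with a perfect canonical graph is
equivalent to a logistic regression, so that its conditional likelihood has no
spurious local maxima. They showed by an example that the condition cannot
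simply be dropped. These works leave open what the set of discrimination
functions is for the remaining networks, and whether perfectness is necessary.

Here we answer both questions. We work with chain graphs, which include
undirected and directed acyclic graphs, and the class may occupy any node.
Section~\ref{sec:generative} fixes the notation.
Sections~\ref{sec:diff} and~\ref{sec:ci} study the effect of one conditional
independence statement with an arbitrary conditioning set. The main results
are in Section~\ref{sec:chain}: Theorem~\ref{theo:balanced} describes the
discrimination functions, and Theorem~\ref{theo:linear} identifies the chain
graphs for which they form a linear space. Each contains the characterization
of \cite{varando18} as a special case. Section~\ref{sec:arbitrary} treats
arbitrary collections of statements, Section~\ref{sec:complexity} shows that
recognizing discrimination functions is NP-complete, and
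Section~\ref{sec:bn} specializes the results to Bayesian networks. In
Section~\ref{sec:learning} we prove the converse of the theorem of
\cite{roos05} on local maxima. Section~\ref{sec:conclusions} lists what
remains open.

\section{Generative Classifiers}\label{sec:generative}

Let $\bX=(X_1,\ldots,X_n)$ be the predictors. Each $X_i$ takes values in a
finite set $\cX_i$ with at least two elements, two of which are labelled $0$
and $1$. The class $C$ takes values in $\{-1,+1\}$ and is also written $X_0$.
We put $[n]=\{1,\ldots,n\}$, $V=\{0\}\cup[n]$ and $\bX_A=(X_v)_{v\in A}$ for
$A\subseteq V$.

\begin{definition}
A generative classifier is a distribution $\Pp$ of $(\bX,C)$ with a strictly
positive density $p$. Its discrimination function is
$$f_{\Pp}(\bx)=\ln p(\bx,+1)-\ln p(\bx,-1),$$
and its decision function is $\sign(f_{\Pp})$.
\end{definition}

Let $\cF$ be the space of real functions of $\bx$, with inner product
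$\langle f,g\rangle=\sum_{\bx}f(\bx)g(\bx)$. For $A\subseteq V$, the subspace
$\cF_A$ consists of the functions of $\bx_{A\setminus\{0\}}$ alone. A
\emph{relabelling} permutes the values of each predictor separately, and acts
on $\cF$ by composition. A set $\cS\subseteq\cF$ is \emph{symmetric} if it is
invariant under relabellings and under $f\mapsto-f$. Its closure is denoted
$\overline{\cS}$. A \emph{direction} of $\cS$ is the derivative at $t=0$ of a
differentiable curve $f_t\in\cS$, defined on an open interval around $0$, with
$f_0\equiv0$. Directions lie in the linear span of $\cS$.

\section{Discrimination Functions Under General Markov Properties}

\subsection{Difference Operator and Contrasts}\label{sec:diff}

Following \cite{varando18}, for $a\in[n]$ we let
$\Delta_af(\bx)=f(\bx)-f(\bx')$, where $\bx'$ is $\bx$ with $x_a$ replaced by
$0$. We let $\Delta_0$ be the identity. For a set $\cN$ of two-element subsets
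of $V$, define
$$\cF(\cN)=\{f\in\cF:\ \Delta_a\Delta_bf\equiv0\text{ for all }\{a,b\}\in\cN\}.$$
The main theorem of \cite{varando18} concerns the case in which $\cN$ is the
set of non-adjacent pairs of an undirected graph on $[n]$. It says that the
classifiers that are Markov with respect to the graph given $C$ induce exactly
the functions in $\cF(\cN)$, and that these are the sums of functions of the
cliques.

For $T\subseteq[n]$ we will use the contrast and the XOR
$$\omega_T(\bx)=\prod_{v\in T}\bigl(\one[x_v=1]-\one[x_v=0]\bigr),\qquad
\xi_T(\bx)=\prod_{v\in T}\bigl(\one[x_v=1]-\one[x_v\neq1]\bigr).$$
They agree wherever $\omega_T\ne0$. We say that $T$ is \emph{allowed} by $\cN$
if $T\cup\{0\}$ contains no pair of $\cN$. The first lemma restates the usual
decomposition of a table into interactions.

\begin{lemma}\label{lem:anova}
The space $\cF(\cN)$ is the sum of the $\cF_T$ with $T$ allowed. It is spanned
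by the relabellings of the $\omega_T$ with $T$ allowed, and its orthogonal
complement is spanned by the relabellings of the other $\omega_T$.
\end{lemma}
\begin{proof}
Let $E_T$ be the span of the relabellings of $\omega_T$. It is also the span of
the products $\prod_{v\in T}\psi_v(x_v)$ in which every $\psi_v$ sums to zero.
Hence the $E_T$ are mutually orthogonal and $\cF_A=\bigoplus_{T\subseteq A}E_T$
for $A\subseteq[n]$. For distinct $a,b\in[n]$ the kernel of $\Delta_a$ is
$\cF_{V\setminus\{a\}}$, and expanding $\Delta_a\Delta_bf$ shows that the
kernel of $\Delta_a\Delta_b$ is $\cF_{V\setminus\{a\}}+\cF_{V\setminus\{b\}}$.
Thus for every pair $\{a,b\}\subseteq V$ the kernel of $\Delta_a\Delta_b$ is
the sum of the $E_T$ with $\{a,b\}\not\subseteq T\cup\{0\}$. Intersecting over
$\cN$ gives all the claims.
\end{proof}

Let $\Gamma_T$ be the finite group of orthogonal maps of $\cF$ generated by
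the relabellings of the predictors outside $T$ and by the maps
$f\mapsto-f\circ s_v$, $v\in T$, where $s_v$ exchanges the values $0$ and $1$
of $x_v$. It preserves every symmetric set.

\begin{lemma}\label{lem:group}
The functions fixed by $\Gamma_T$ are the multiples of $\omega_T$. A convex
symmetric set that is not orthogonal to $\omega_T$ contains a non-zero multiple
of $\omega_T$.
\end{lemma}
\begin{proof}
Clearly $\omega_T$ is fixed. A fixed function depends only on $\bx_T$ and
changes sign under each $s_v$, $v\in T$. It therefore vanishes unless
$\bx_T\in\{0,1\}^T$, and it is a multiple of $\omega_T$. The average of a
function $f$ over $\Gamma_T$ is fixed and has the same inner product with
$\omega_T$ as $f$, which gives the second claim.
\end{proof}

\subsection{Conditional Independence}\label{sec:ci}

A \emph{statement} has the form $\bX_A\indep\bX_B\mid\bX_S$, with
$A,B,S\subseteq V$ disjoint and $A,B$ non-empty. We do not require that
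$A\cup B\cup S=V$. The statement \emph{cuts} $T\subseteq[n]$ if $T\cup\{0\}$ is
contained in $A\cup B\cup S$ and meets both $A$ and $B$. (The same relation
between sets and statements underlies the characteristic imsets of
\cite{studeny10}.) A statement that omits some variables need not impose any
equation on $f_{\Pp}$, but it still excludes certain functions.

\begin{lemma}\label{lem:cut}
Let $\cS$ be the set of discrimination functions of a family of classifiers,
all satisfying a given statement that cuts $T$. Then $\overline{\cS}$ contains
no non-zero multiple of $\omega_T$, and no $f\in\cS$ has $\sign(f)=\xi_T$.
\end{lemma}
\begin{proof}
Put $W=A\cup B\cup S$ and choose $a\in A$ and $b\in B$ in $T\cup\{0\}$. For
$\Pp$ in the family, let $f^W_{\Pp}\in\cF_W$ be the log-odds of $C$ given
$\bX_{W\setminus\{0\}}$. By weak union,
$X_a\indep X_b\mid\bX_{W\setminus\{a,b\}}$. So the log-density of $\bX_W$ is the
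sum of a function not involving $x_a$ and one not involving $x_b$. This gives
$\Delta_a\Delta_bf^W_{\Pp}\equiv0$, also when $0\in\{a,b\}$, and by
Lemma~\ref{lem:anova},
\begin{equation}\label{eq:orth}
\langle f^W_{\Pp},\omega_T\rangle=0.
\end{equation}
Moreover, $\exp f^W_{\Pp}$ is the conditional expectation of $\exp f_{\Pp}$
given $\bX_{W\setminus\{0\}}$ and $C=-1$. Hence $f^W_{\Pp}$ lies between the
minimum and the maximum of $f_{\Pp}$ over the variables outside $W$. Since
$T\subseteq W$, if $f_{\Pp_k}\to t\omega_T$ then $f^W_{\Pp_k}\to t\omega_T$, and
Equation~\eqref{eq:orth} forces $t=0$. Likewise, $\sign(f_{\Pp})=\xi_T$ implies
$\sign(f^W_{\Pp})=\xi_T$, which makes the left side of
Equation~\eqref{eq:orth} positive.
\end{proof}

\subsection{Chain Graph Classifiers}\label{sec:chain}

A chain graph $\cH$ on $V$ has undirected edges and arrows. Its
\emph{components} are the connected components of the undirected part, and they
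can be ordered so that every arrow goes from an earlier component to a later
one. We fix such an order. The set of parents of the nodes of a component
$\tau$ is denoted $\pa(\tau)$. Let $\cA_\tau$ be the family of sets
$A\subseteq\tau\cup\pa(\tau)$ in which every node of $A\cap\tau$ is adjacent to
all the other nodes of $A$. This family is closed under taking subsets and
contains $\pa(\tau)$.

\begin{definition}\label{def:markov}
A kernel for $\tau$ is a positive conditional density
$p_\tau(\bx_\tau\mid\bx_{\pa(\tau)})$ whose logarithm is a sum of functions of
$\bx_A$, $A\in\cA_\tau$. An $\cH$-Markov classifier is one whose density is a
product of kernels, one for each component. The set of discrimination functions
of $\cH$-Markov classifiers is denoted $\cS_\cH$.
\end{definition}

For positive densities this factorization is equivalent to the
Lauritzen--Wermuth--Frydenberg Markov property \citep{frydenberg90,lauritzen96}.
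The set $\cS_\cH$ is symmetric, because the definition is invariant under
permutations of the values of any variable.

Let $\tau_0$ be the component containing $0$. We call $\tau$ a \emph{child
component} if $0\in\pa(\tau)$. Define
$$\cL_\tau=\sum_{A\in\cA_\tau,\ 0\in A}\cF_A,\qquad \cL_\cH=\sum_\tau\cL_\tau.$$
Only $\tau_0$ and the child components contribute to $\cL_\cH$. For a child
component $\tau$, let $\cQ_\tau$ be the set of kernels that do not depend on
the class, and put
$$\cR_\tau=\Bigl\{r\in\cL_\tau:\ \sum_{\bx_\tau}qe^{r}\equiv1
\text{ for some }q\in\cQ_\tau\Bigr\}.$$
This set contains $0$. Since $\cF_{\pa(\tau)}\subseteq\cL_\tau$, we also have
\begin{equation}\label{eq:normalize}
h-\ln\sum_{\bx_\tau}qe^{h}\in\cR_\tau\qquad
\text{for all }h\in\cL_\tau,\ q\in\cQ_\tau.
\end{equation}

\begin{lemma}\label{lem:sum}
$\cS_\cH=\cL_{\tau_0}+\sum_\tau\cR_\tau$, where $\tau$ ranges over the child
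components.
\end{lemma}
\begin{proof}
The function $f_{\Pp}$ is the sum over all components of
$r_\tau=\ln p_\tau|_{c=+1}-\ln p_\tau|_{c=-1}\in\cL_\tau$. For a child
component, $q=p_\tau|_{c=-1}$ shows that $r_\tau\in\cR_\tau$. Conversely,
$g\in\cL_{\tau_0}$ is obtained from the kernel proportional to $\exp(cg/2)$,
whose normalizing factor does not depend on $c$. A function $r\in\cR_\tau$,
with its $q\in\cQ_\tau$, is obtained from the kernel $q\exp(\one[c=+1]r)$. The
kernels of different components can be chosen independently.
\end{proof}

\begin{lemma}\label{lem:span}
The directions of $\cS_\cH$ span $\cL_\cH$. In particular, $\cL_\cH$ is the
linear span of $\cS_\cH$.
\end{lemma}
\begin{proof}
Let $D$ be the span of the directions. By Lemma~\ref{lem:sum},
$\cS_\cH\subseteq\cL_\cH$ and $\cL_{\tau_0}\subseteq D\subseteq\cL_\cH$, so $D$
contains the constants. Let $\tau$ be a child component. Applying
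Equation~\eqref{eq:normalize} to $th$ and differentiating at $t=0$ gives
\begin{equation}\label{eq:direction}
h-\sum_{\bx_\tau}qh\in D\qquad\text{for all }h\in\cL_\tau,\ q\in\cQ_\tau.
\end{equation}
To obtain $\cL_\tau\subseteq D$ it thus suffices to prove $\cF_\Pi\subseteq D$,
where $\Pi=\pa(\tau)\setminus\{0\}$.

Fix a value $\mathbf{u}$ of $\bX_\Pi$. Choose a child $v(a)\in\tau$ of each
$a\in\pa(\tau)$, write $y_v=\one[x_v=1]$, and let
$$U=y_{v(0)}-2\sum_{a\in\Pi}\one[x_a\ne u_a]\,y_{v(a)}
-2\sum_{\{v,w\}\text{ edge in }\tau}|y_v-y_w|.$$
For every real $s$ the kernel $q_s\propto\exp(sU)$ belongs to $\cQ_\tau$. If
$(y_v)_{v\in\tau}$ is not constant then $U\le-1$, because $\tau$ is connected.
If all $y_v=0$ then $U=0$. If all $y_v=1$ then $U=1$ when
$\bx_\Pi=\mathbf{u}$, and $U\le-1$ otherwise. Consequently
$$\lim_{s\to\infty}\sum_{\bx_\tau}q_s\,y_{v(0)}=\one[\bx_\Pi=\mathbf{u}],$$
while for $s=0$ the sum is a constant. Apply Equation~\eqref{eq:direction} to
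$h=y_{v(0)}$ with $q_0$ and with $q_s$, and subtract. As $D$ is closed, it
contains $\one[\bx_\Pi=\mathbf{u}]$, and these functions span $\cF_\Pi$.
\end{proof}

The kernels can be eliminated from Lemma~\ref{lem:sum} by means of a condition
on signs.

\begin{definition}
A function $r\in\cF_{\tau\cup\pa(\tau)}$ is $\tau$-balanced if, for each value
of the predictors in $\pa(\tau)$, the resulting function of $\bx_\tau$ either
is identically zero or takes both a positive and a negative value.
\end{definition}

\begin{theorem}\label{theo:balanced}
Suppose that within each child component of $\cH$ all nodes have the same
parents, as happens in every undirected graph and every directed acyclic graph.
For $f\in\cF$ the following are equivalent:
\begin{itemize}
\item[(i)] $f$ is the discrimination function of an $\cH$-Markov classifier,
\item[(ii)] $f=g+\sum_\tau r_\tau$, where $g\in\cL_{\tau_0}$, the sum is over
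the child components, and each $r_\tau\in\cL_\tau$ is $\tau$-balanced.
\end{itemize}
In particular $\cS_\cH$ is a finite union of relatively open polyhedral cones.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sum} we must show that $\cR_\tau$ is the set of
$\tau$-balanced functions in $\cL_\tau$. If $\sum_{\bx_\tau}qe^r\equiv1$ for a
positive conditional density $q$, then $r$ is $\tau$-balanced.

Conversely, let $r\in\cL_\tau$ be $\tau$-balanced. Fix the values of the
parents and consider the density $q\propto e^{\theta r}$ of $\bX_\tau$. If $r$
takes both signs, then $\sum qe^r$ tends to $e^{\max r}>1$ as
$\theta\to+\infty$ and to $e^{\min r}<1$ as $\theta\to-\infty$. Hence it equals
$1$ for some $\theta$. If $r$ vanishes, take $\theta=0$. This defines
$\theta\in\cF_{\pa(\tau)}$ and a conditional density $q$ with
$\sum_{\bx_\tau}qe^r\equiv1$. By the hypothesis on $\cH$, the space $\cL_\tau$
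is the sum of the $\cF_{K\cup\pa(\tau)}$ over the complete sets
$K\subseteq\tau$. It is therefore closed under multiplication by $\theta$. So
$\ln q\in\cL_\tau$, whence $q\in\cQ_\tau$ and $r\in\cR_\tau$.

For the last claim, fix the sign of every value of every $r_\tau$. Each of the
finitely many balanced choices contributes the linear image of a relatively
open polyhedral cone, which is again such a cone.
\end{proof}

\begin{example}
Consider the BAN classifier with binary predictors and arcs
$X_1\to X_3\leftarrow X_2$. Its moral graph is complete, so the undirected
theory imposes no constraint. Write
$f=m(x_1,x_2)+(2x_3-1)\rho(x_1,x_2)$. By Theorem~\ref{theo:balanced},
$f\in\cS_\cH$ if and only if $\Delta_1\Delta_2(m+e)\equiv0$ for some
$e\in\cF_{\{1,2\}}$ that satisfies $|e|<|\rho|$ or $e=\rho=0$ at each point.
This happens exactly when
$$|\Delta_1\Delta_2m(1,1)|<\sum_{x_1,x_2}|\rho(x_1,x_2)|$$
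or both sides are zero. The difference equation has become an inequality.
\end{example}

\begin{remark}\label{rem:flag}
The hypothesis of Theorem~\ref{theo:balanced} cannot be omitted. Let $\cH$ have
the arrows $0\to3$, $1\to3$, $2\to4$ and the edge $\{3,4\}$, with $X_3,X_4$
binary and $|\cX_1|=|\cX_2|=k$. Then $\cS_\cH$ is the image of an analytic map
on a Euclidean space of dimension $O(k)$, while $\dim\cL_\cH\ge k^2$. For large
$k$ it has measure zero in $\cL_\cH$. If it were a finite union of convex sets,
it would be covered by finitely many affine hyperplanes of $\cL_\cH$, and hence
by one of them, by analyticity. As $0\in\cS_\cH$, this contradicts
Lemma~\ref{lem:span}.
\end{remark}

We now decide, with no restriction on the chain graph, when $\cS_\cH$ is a
linear space.

\begin{definition}
Two distinct nodes of $\cH$ are linked if they are adjacent or are both parents
of $0$. The set of pairs that are not linked is denoted $\cN_\cH$. The graph is
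class-perfect if, for every child component $\tau$, the nodes of $\pa(\tau)$
are pairwise linked.
\end{definition}

In the first part of the next proof normalizing constants are passed back to
earlier factors, as \cite{roos05} and \cite{varando15} do for Bayesian
networks.

\begin{theorem}\label{theo:linear}
For every chain graph $\cH$ on $V$ the following are equivalent:
\begin{itemize}
\item[(i)] $\cH$ is class-perfect,
\item[(ii)] $\cS_\cH=\cF(\cN_\cH)$,
\item[(iii)] $\cS_\cH$ is a linear space,
\item[(iv)] $\overline{\cS_\cH}$ is convex,
\item[(v)] $\{\sign(f):f\in\cS_\cH\}=\{\sign(f):f\in\cL_\cH\}$.
\end{itemize}
Moreover, if (i) fails, there is $T\subseteq[n]$ with $|T|\in\{1,2\}$ and
$\cF_T\subseteq\cL_\cH$ that is cut by a statement valid for all $\cH$-Markov
classifiers.
\end{theorem}
\begin{proof}
We begin with an observation. Let $A\ni0$ be pairwise linked, and let $\sigma$
be the last component that meets $A$. As $\sigma$ does not precede $\tau_0$, no
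node of $A\cap\sigma$ is a parent of $0$. Each such node is therefore adjacent
to all the other nodes of $A$, and those outside $\sigma$ are its parents. Thus
$A\in\cA_\sigma$, so $\cF_A\subseteq\cL_\sigma$ and $\sigma$ is $\tau_0$ or a
child component.

Assume (i). Then every $A\in\cA_\tau$ containing $0$ is pairwise linked.
Indeed, only pairs in $A\setminus\tau$ need checking. For a child component
they are linked by (i), and for $\tau=\tau_0$ the nodes of $A\setminus\tau_0$
are all parents of $0$. Together with the observation and
Lemma~\ref{lem:anova}, this gives $\cL_\cH=\cF(\cN_\cH)$.

Now let $f=\sum_\tau h_\tau$ with $h_\tau\in\cL_\tau$, and visit the child
components from last to first. At $\tau$, let $q$ be the uniform kernel and
$z=\ln\sum_{\bx_\tau}qe^{h_\tau}\in\cF_{\pa(\tau)}$. The observation, applied
to $A=\pa(\tau)$, gives a component $\sigma$ earlier than $\tau$, equal to
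$\tau_0$ or a child component, with $z\in\cL_\sigma$. Replace $h_\tau$ by
$h_\tau-z$ and $h_\sigma$ by $h_\sigma+z$. The sum is unchanged, and
$h_\tau\in\cR_\tau$ from then on by Equation~\eqref{eq:normalize}. At the end
Lemma~\ref{lem:sum} gives $f\in\cS_\cH$, which proves (ii).

Item (ii) implies (iii). Item (iii) implies (iv), and it implies (v) by
Lemma~\ref{lem:span}.

Finally assume that (i) fails at the child component $\tau$. If some
$a\in\pa(\tau)\setminus\{0\}$ is not adjacent to $0$, put $b=0$. Otherwise
there are non-adjacent $a,b\in\pa(\tau)\setminus\{0\}$, both adjacent to $0$,
with $b$ not a parent of $0$. In either case $a$ and $b$ are non-adjacent, and
the component of $b$ does not precede $\tau_0$. Let $\sigma$ be the last
component that meets $\{a,b\}$, and let $W$ be the union of the components up
to and including $\sigma$. Then $0\in W$.

The density of $\bX_W$ is the product of the kernels of these components. The
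kernels before $\sigma$ do not involve the nodes of $\sigma$, and no set in
$\cA_\sigma$ contains both $a$ and $b$. Hence every $\cH$-Markov classifier
satisfies
$$X_a\indep X_b\mid\bX_{W\setminus\{a,b\}}.$$
This statement cuts $T=\{a,b\}\setminus\{0\}$, and
$\cF_T\subseteq\cF_{\pa(\tau)}\subseteq\cL_\cH$, which proves the last
assertion. Since $\xi_T\in\cL_\cH$, Lemma~\ref{lem:cut} shows that (v) fails.
Since $\omega_T\in\cL_\cH$, Lemma~\ref{lem:span} shows that $\cS_\cH$ is not
orthogonal to $\omega_T$. By Lemmas~\ref{lem:group} and~\ref{lem:cut}, item
(iv) fails as well.
\end{proof}

An undirected graph has no child components. If in addition $0$ is adjacent to
every predictor, both theorems reduce to the characterization of
\cite{varando18}.

\subsection{Arbitrary Collections of Statements}\label{sec:arbitrary}

Let $\cI$ be any collection of statements, not necessarily coming from a graph.
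Let $\cS_\cI$ be the set of discrimination functions of the classifiers that
satisfy all of them; it is symmetric. Let $\cN_\cI$ consist of the pairs
$\{a,b\}$ such that $a\in A$ and $b\in B$ for some statement
$\bX_A\indep\bX_B\mid\bX_S$ of $\cI$ with $0\in A\cup B\cup S$.

\begin{lemma}\label{lem:arbitrary}
For every collection $\cI$,
\begin{itemize}
\item[(i)] the convex hull of $\cS_\cI$ contains $\cF(\cN_\cI)$,
\item[(ii)] if $\cS_\cI\not\subseteq\cF(\cN_\cI)$, then some statement of $\cI$
cuts a set $T$ such that $\cS_\cI$ is not orthogonal to $\omega_T$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that no statement of $\cI$ cuts $R\subseteq[n]$. Take positive
densities $\pi_v$ on $\cX_v$ and $\psi=\prod_{v\in R}\psi_v(x_v)$, where
$\psi_v$ has mean zero under $\pi_v$. For $|t|\max|\psi|<1$ consider
$$p_t(\bx,c)=\tfrac12\bigl(1+tc\,\psi(\bx)\bigr)\prod_{v\in[n]}\pi_v(x_v).$$
Summing out any variable of $R\cup\{0\}$ leaves a product density, and any set
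of variables outside $R\cup\{0\}$ is independent of all the others. So $p_t$
satisfies every statement that does not cut $R$, and
\begin{equation}\label{eq:curve}
\ln\frac{1+t\psi}{1-t\psi}\in\cS_\cI.
\end{equation}
With uniform $\pi_v$ and $\psi=\omega_R$ we obtain all the multiples of
$\omega_R$. A set allowed by $\cN_\cI$ is not cut by any statement of $\cI$. By
symmetry and Lemma~\ref{lem:anova}, $\cS_\cI$ thus contains lines through $0$
that span $\cF(\cN_\cI)$. This proves (i).

Under the hypothesis of (ii), symmetry and Lemma~\ref{lem:anova} give a set
$R$, not allowed by $\cN_\cI$, such that $\cS_\cI$ is not orthogonal to
$\omega_R$. If $R$ is cut, take $T=R$. Otherwise choose a pair
$\{a,b\}\in\cN_\cI$ inside $R\cup\{0\}$ and let $T=\{a,b\}\setminus\{0\}$. This
set is cut, by the definition of $\cN_\cI$. In Equation~\eqref{eq:curve} take
$\pi_v(1)\ne1/|\cX_v|$ and $\psi_v=\one[x_v=1]-\pi_v(1)$. Then $2\psi$ is a
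direction of $\cS_\cI$, and
\[\langle\psi,\omega_T\rangle=\prod_{v\in R\setminus T}
\bigl(1-|\cX_v|\pi_v(1)\bigr)\prod_{v\in[n]\setminus R}|\cX_v|\neq0.\qedhere\]
\end{proof}

\begin{theorem}\label{theo:arbitrary}
For every collection $\cI$ of statements, $\overline{\cS_\cI}$ is convex if and
only if it equals $\cF(\cN_\cI)$. In particular, if $\cS_\cI$ is a linear
space, then it is defined by the equations $\Delta_a\Delta_bf\equiv0$ for
$\{a,b\}\in\cN_\cI$.
\end{theorem}
\begin{proof}
Let $\overline{\cS_\cI}$ be convex. It contains $\cF(\cN_\cI)$ by
Lemma~\ref{lem:arbitrary}(i). If the inclusion were strict,
Lemmas~\ref{lem:arbitrary}(ii) and~\ref{lem:group} would give a non-zero
multiple of $\omega_T$ in $\overline{\cS_\cI}$, with $T$ cut by a statement of
$\cI$. This contradicts Lemma~\ref{lem:cut}. The converse is clear.
\end{proof}

Thus, once the predictors on which $f$ cannot depend are discarded, the spaces
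of \cite{varando18} are the only linear spaces of discrimination functions that
conditional independences can produce.

\subsection{Complexity of the Characterization}\label{sec:complexity}

Difference equations can be checked in time polynomial in the size of the table
of $f$. Unless $\mathrm{P}=\mathrm{NP}$, no criterion with this property can
replace item (ii) of Theorem~\ref{theo:balanced}. Let $\cH_*$ be the directed
graph with four predictors, an arrow from the class to each of them, and the
arrows
$$1\to3,\qquad 2\to3,\qquad 2\to4,\qquad 3\to4.$$
Its only $V$-structure is $1\to3\leftarrow2$.

\begin{theorem}\label{theo:np}
Given the sets $\cX_1,\ldots,\cX_4$ and the full table of an integer-valued
function $f$, it is NP-complete to decide whether $f\in\cS_{\cH_*}$.
\end{theorem}
\begin{proof}
The problem is in NP: guess the signs of the values of the $r_\tau$ in
Theorem~\ref{theo:balanced} and solve a linear program.

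We reduce from monotone satisfiability, in which each clause has only positive
or only negative literals. This problem is NP-complete \citep{gold78}. We may
assume that both kinds of clause occur, and we add a dummy variable that occurs
in no clause. Let $\cX_1$ be the set of clauses, $\cX_3$ the set of variables
and $\cX_2=\cX_4=\{0,1\}$. For a positive clause $j$ put $\varphi(j,y)=-1$ if
$y$ occurs in $j$, and $\varphi(j,y)=-5$ otherwise. For a negative clause use
the values $+1$ and $+5$ instead. Define
$$f(\bx)=x_2\bigl(\varphi(x_1,x_3)+2(2x_4-1)\bigr).$$
We prove that $f\in\cS_{\cH_*}$ if the formula is satisfiable, and that the
formula is satisfiable if some $g\in\cS_{\cH_*}$ has $\max|g-f|\le1/4$.

Given a satisfying assignment, let $u(y)=3/2$ for true variables and
$u(y)=-3/2$ for false ones. Then $f=r_3+r_4$, where
$$r_3=x_2\bigl(\varphi(x_1,x_3)+u(x_3)\bigr),\qquad
r_4=x_2\bigl(2(2x_4-1)-u(x_3)\bigr).$$
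The function $r_4$ is $\{4\}$-balanced. The function $r_3$ is $\{3\}$-balanced,
because for $x_2=1$ it has opposite signs at the dummy variable and at a
variable that satisfies the clause $x_1$. Hence $f\in\cS_{\cH_*}$.

Conversely, let $g\in\cS_{\cH_*}$ with $\max|g-f|\le1/4$. By
Theorem~\ref{theo:balanced},
$$g=w(x_1,x_2,x_3)+r_4(x_2,x_3,x_4),\qquad
w=\alpha(x_1)+\beta(x_2)+r_3(x_1,x_2,x_3),$$
with $r_3$ and $r_4$ balanced. As $r_4$ is balanced, $w$ lies between the values
of $g$ at $x_4=0$ and $x_4=1$. Therefore
\begin{equation}\label{eq:np1}
|w(j,0,y)|\le\tfrac14,\qquad|w(j,1,y)-\varphi(j,y)|\le\tfrac94.
\end{equation}
As $r_3$ is balanced, $\alpha(j)+\beta(x_2)$ lies between the minimum and the
maximum of $w(j,x_2,\cdot)$. Hence $|\alpha(j)+\beta(0)|\le1/4$ and, with
$\theta=\beta(1)-\beta(0)$,
\begin{equation}\label{eq:np2}
\max_yw(j,1,y)\ge\theta-\tfrac14,\qquad\min_yw(j,1,y)\le\theta+\tfrac14
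\qquad\text{for all }j.
\end{equation}
Applying Equations~\eqref{eq:np1} and~\eqref{eq:np2} to one clause of each kind
gives $|\theta|\le3/2$. Put $u(y)=-\frac12(r_4(1,y,0)+r_4(1,y,1))$. Averaging
$g-f$ over $x_4$ gives
\begin{equation}\label{eq:np3}
|w(j,1,y)-u(y)-\varphi(j,y)|\le\tfrac14.
\end{equation}
Let $j$ be a positive clause and choose $y$ with
$w(j,1,y)\ge\theta-1/4\ge-7/4$. By Equation~\eqref{eq:np1},
$\varphi(j,y)\ge-4$, so $y$ occurs in $j$. By Equation~\eqref{eq:np3},
$u(y)\ge\theta+1/2$. Symmetrically, every negative clause contains a variable
with $u(y)\le\theta-1/2$. Declaring $y$ true exactly when $u(y)>\theta$
satisfies the formula.
\end{proof}

\subsection{Application to Bayesian Network Classifiers}\label{sec:bn}

In a directed acyclic graph every component is a single node.
Theorem~\ref{theo:balanced} then says that the discrimination functions are
exactly the sums
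$$f(\bx)=g(\bx_{\pa(0)})+\sum_{v\text{ child of }0}
r_v(x_v,\bx_{\pa(v)\setminus\{0\}})$$
in which each $r_v(\,\cdot\,,\bx_{\pa(v)\setminus\{0\}})$ is zero or changes
sign. Without the sign condition one obtains $\cL_\cH$, the polynomial family
of \cite{heckerman97} and \cite{varando15}.

\cite{roos05} form the canonical graph by restricting the network to the class
and its Markov blanket, and then joining all the parents of the class. They
require it to be perfect, that is, free of $V$-structures. This implies that
the network is class-perfect. Conversely, in a class-perfect network the
blanket consists of parents and children of $0$. Within the blanket, a parent
of $0$ can only have other parents of $0$ as its parents, so the canonical
graph is perfect. The two conditions thus coincide, and
Theorem~\ref{theo:linear} gives the following.

\begin{corollary}
The posteriors of a Bayesian network classifier form a logistic regression
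model, for some choice of features, if and only if its canonical graph is
perfect. A BAN structure $\cH$ induces the sign of every function in $\cL_\cH$
if and only if it has no $V$-structure.
\end{corollary}

The two sufficiency statements are due to \cite{roos05} and \cite{varando15}
respectively.

\section{Parameter Estimation}\label{sec:learning}

Consider a dataset without missing values in which $(\bx,c)$ occurs $N(\bx,c)$
times. The conditional log-likelihood of a classifier with discrimination
function $f$ is the concave function
$$\ell(f)=-\sum_{\bx,c}N(\bx,c)\ln\bigl(1+e^{-cf(\bx)}\bigr).$$
We call the dataset \emph{full} if all the counts are positive. In that case
the sets $\{\ell\ge s\}$ are compact, so $\ell$ attains a maximum on every
non-empty closed set.

\subsection{Local Maxima of the Conditional Likelihood}

\begin{definition}\label{def:trap}
A closed set $\cS\subseteq\cF$ has a trap if there are a full dataset and a
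number $s$ such that $\{f\in\cS:\ell(f)\ge s\}$ is the disjoint union of two
non-empty compact sets $K_1,K_2$ with $s<\max_{K_1}\ell<\max_{K_2}\ell$.
\end{definition}

A maximizer on $K_1$ is then a local maximum of $\ell$ on $\cS$ that is not
global, and no continuous ascent in $\cS$ can leave $K_1$. A convex set has no
trap, because its superlevel sets are connected.

We first show that any tie between maximizers can be perturbed into a trap,
even when the maximizers form a connected set. The idea is suggested by the
two-piece property of \cite{banchoff70}, and the limit in the proof is an
instance of the formula of \cite{danskin66}.

\begin{lemma}\label{lem:tie}
Let $\cS\subseteq\cF$ be closed. If $\ell$ has more than one maximizer on $\cS$
for some full dataset, then $\cS$ has a trap.
\end{lemma}
\begin{proof}
Let $M$ be the maximum and $K$ the compact set of maximizers. Choose $\bx^*$
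such that $\alpha=\min_{f\in K}f(\bx^*)$ is smaller than
$\beta=\max_{f\in K}f(\bx^*)$, and put $\gamma=(\alpha+\beta)/2$. Consider the
strictly convex function
$$\phi(t)=\ln(1+e^t)-\mu t=\mu\ln(1+e^{-t})+(1-\mu)\ln(1+e^t).$$
Taking a rational $\mu\in(0,1)$ slightly smaller than the slope of the chord of
$\ln(1+e^t)$ over $[\alpha,\beta]$, we have
$\phi(\gamma)<\phi(\alpha)<\phi(\beta)$. For rational $\eta\in(0,1/2)$ let
$$\ell_\eta(f)=\ell(f)+\eta\,\phi(f(\bx^*)).$$
This lowers the two counts at $\bx^*$ by $\eta\mu$ and $\eta(1-\mu)$. Hence
$\ell_\eta\le\ell/2$, and a positive multiple of $\ell_\eta$ is the conditional
log-likelihood of a full dataset.

We claim that, for closed $\cS'\subseteq\cS$ and with $\max\emptyset=-\infty$,
\begin{equation}\label{eq:danskin}
\lim_{\eta\to0}\frac{\max_{\cS'}\ell_\eta-M}{\eta}
=\max_{f\in K\cap\cS'}\phi(f(\bx^*)).
\end{equation}
We may assume $\cS'\ne\emptyset$. Evaluating $\ell_\eta$ on $K\cap\cS'$ shows
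that the quotient is at least the right side. Let $f_\eta$ maximize $\ell_\eta$
on $\cS'$. Since $\ell(f_\eta)\ge2\ell_\eta(f_\eta)$ is bounded below, the
$f_\eta$ stay in a compact set. The quotient equals
$(\ell(f_\eta)-M)/\eta+\phi(f_\eta(\bx^*))$. Along a sequence $\eta\to0$ with
$f_\eta\to\bar f$, it tends to $-\infty$ if $\bar f\notin K$, and otherwise its
upper limit is at most $\phi(\bar f(\bx^*))$. This proves the claim.

Let $\cS^-$, $\cS^0$ and $\cS^+$ be the parts of $\cS$ where
$f(\bx^*)\le\gamma$, $f(\bx^*)=\gamma$ and $f(\bx^*)\ge\gamma$. By convexity of
$\phi$, the corresponding limits in Equation~\eqref{eq:danskin} are
$\phi(\alpha)$, at most $\phi(\gamma)$, and $\phi(\beta)$. For small $\eta$
there is therefore a number $s$ with
$$\max_{\cS^0}\ell_\eta<s<\max_{\cS^-}\ell_\eta<\max_{\cS^+}\ell_\eta.$$
The sets $K_1=\cS^-\cap\{\ell_\eta\ge s\}$ and
$K_2=\cS^+\cap\{\ell_\eta\ge s\}$ form a trap.
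\end{proof}

Ties, in turn, are produced by symmetry.

\begin{lemma}\label{lem:trap}
Let $\cS$ be closed and symmetric. If $\cS$ contains no non-zero multiple of
$\omega_T$ but has a direction that is not orthogonal to $\omega_T$, then $\cS$
has a trap.
\end{lemma}
\begin{proof}
For the full dataset $N(\bx,c)=2+c\,\omega_T(\bx)$ we have
$$\ell(f)=\langle f,\omega_T\rangle
-2\sum_{\bx}\ln\bigl(2+e^{f(\bx)}+e^{-f(\bx)}\bigr).$$
Both $\ell$ and $\cS$ are invariant under $\Gamma_T$. A unique maximizer would
be a multiple of $\omega_T$ by Lemma~\ref{lem:group}, and hence zero. But the
gradient of $\ell$ at zero is $\omega_T$, so $\ell$ has a non-zero derivative
along a curve in $\cS$ through zero. The maximizer is therefore not unique, and
Lemma~\ref{lem:tie} applies.
\end{proof}

\begin{theorem}\label{theo:trap}
Let $\cH$ be a chain graph, and let $\cI$ be a collection of statements each of
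which has the class in its conditioning set.
\begin{itemize}
\item[(i)] $\overline{\cS_\cH}$ has a trap if and only if $\cH$ is not
class-perfect.
\item[(ii)] If $\cS_\cI\not\subseteq\cF(\cN_\cI)$, then $\overline{\cS_\cI}$
has a trap.
\end{itemize}
\end{theorem}
\begin{proof}
If $\cH$ is class-perfect then $\overline{\cS_\cH}$ is convex. Otherwise take
$T$ from the last assertion of Theorem~\ref{theo:linear}. The two hypotheses of
Lemma~\ref{lem:trap} hold by Lemmas~\ref{lem:cut} and~\ref{lem:span}. This
proves (i).

For (ii), let $\mathcal{M}$ be the set of positive densities of $\bX$ that
satisfy the statements of $\cI$ with the class deleted. Then $\cS_\cI$ consists
of the functions $\kappa+\ln p-\ln q$ with $\kappa\in\mathbb{R}$ and
$p,q\in\mathcal{M}$. Take $T$ from Lemma~\ref{lem:arbitrary}(ii). As $T$ is
non-empty, $\omega_T$ is orthogonal to the constants, so
$\lambda(p)=\langle\ln p,\omega_T\rangle$ is not constant on $\mathcal{M}$.
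Being semialgebraic, $\mathcal{M}$ is a finite union of connected smooth
submanifolds \citep[Section~2.9]{bochnak98}.

If $\lambda$ is non-constant on one of them, there is a smooth curve
$p_t\in\mathcal{M}$ along which $\lambda$ has a non-zero derivative at $t=0$.
The curve $\ln p_t-\ln p_0$ gives a direction not orthogonal to $\omega_T$, and
Lemmas~\ref{lem:cut} and~\ref{lem:trap} apply.

Otherwise $\langle\cdot,\omega_T\rangle$ takes finitely many values on
$\overline{\cS_\cI}$. The parts where it is zero and non-zero are then both
closed and non-empty. For $N\equiv1$ the only maximizer of $\ell$ is
$f\equiv0$, so these two parts have different maxima and give a trap.
\end{proof}

The next corollary states the result in terms of the distributions themselves.
It holds for any number of classes, with Definition~\ref{def:markov} unchanged,
and so gives the converse of the theorem of \cite{roos05} in their generality.

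\begin{corollary}\label{cor:roos}
Suppose that $\cH$ is not class-perfect and that the class takes $k\ge2$
values. There are a dataset and a number $s$ such that the $\cH$-Markov
distributions with conditional log-likelihood greater than $s$ form two
disjoint, non-empty, relatively open sets, on which the conditional
log-likelihood has different suprema.
\end{corollary}
\begin{proof}
Label two of the classes $-1$ and $+1$, and take the dataset, $s$, $K_1$ and
$K_2$ of a trap of $\overline{\cS_\cH}$. For an $\cH$-Markov distribution
$\Pp$, let $\Lambda(\Pp)$ be its conditional log-likelihood and $f_{\Pp}$ the
log-odds of these two classes. Then $\Lambda(\Pp)\le\ell(f_{\Pp})$, and the
proof of Lemma~\ref{lem:sum} shows that $f_{\Pp}\in\cS_\cH$. So $\{\Lambda>s\}$
is the disjoint union of the open sets
$O_i=\{\Pp:\Lambda(\Pp)>s,\ f_{\Pp}\in K_i\}$, $i=1,2$.

Given $f\in\cS_\cH$, extend the kernels constructed in Lemma~\ref{lem:sum} as
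follows. At each additional class use a constant weight $\delta>0$ in place of
$\exp(cg/2)$, and use the kernel $q$ in each child component. Then $f_{\Pp}=f$,
and $\Lambda(\Pp)\to\ell(f)$ as $\delta\to0$. A maximizer of $\ell$ on $K_i$ is
a limit of points of $\cS_\cH$, which eventually lie in $K_i$. Hence $O_i$ is
non-empty and $\sup_{O_i}\Lambda=\max_{K_i}\ell$.
\end{proof}

\begin{remark}
It is necessary to speak of suprema. For a Bayesian network with binary class,
a local maximum attained at strictly positive probability tables is always
global. Indeed, let $d$ be the gradient of $\ell$ at the corresponding
$f_{\Pp}$. Varying the table of the class shows that $d\perp\cL_{\tau_0}$. Fix a
child $v$ of the class and a value of its other parents. Let $p,q$ be the two
corresponding rows of its table, and let $\nu(x_v)$ be the sum of $d$ over the
remaining predictors. Stationarity makes $\nu$ a multiple of both $p$ and $q$,
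so $\nu=0$ if $p\ne q$. If $p=q$, replacing both by a nearby row leaves
$f_{\Pp}$ unchanged and gives another local maximum, so again $\nu=0$. Thus
$d\perp\cL_\cH$, and the maximum is global by concavity. The lower supremum in
Corollary~\ref{cor:roos} is therefore approached, for these networks, as some
probabilities tend to zero.
\end{remark}

\subsection{Hardness of Discriminative Estimation}

\cite{greiner05} proved that maximizing the conditional likelihood is NP-hard
when the network is part of the input and the data may be incomplete. The
reduction of Section~\ref{sec:complexity} gives hardness for one fixed graph
and complete data.

\begin{corollary}
There is $\varepsilon>0$ such that, given $\cX_1,\ldots,\cX_4$ and a full
dataset, it is NP-hard to approximate $\sup\{\ell(g):g\in\cS_{\cH_*}\}$ with
additive error at most $\varepsilon$.
\end{corollary}
\begin{proof}
The function $f$ in the proof of Theorem~\ref{theo:np} has integer values in
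$[-7,7]$. Put $N(\bx,-1)=2^7$ and $N(\bx,+1)=2^{7+f(\bx)}$. The maximum
$\ell^*$ of $\ell$ on $\cF$ is attained at $(\ln2)f$ and can be computed to any
fixed accuracy in polynomial time. By Theorem~\ref{theo:balanced},
$\cS_{\cH_*}$ is a cone. So the supremum is $\ell^*$ if the formula is
satisfiable. If it is not, every $g\in\cS_{\cH_*}$ differs from $(\ln2)f$ by
more than $(\ln2)/4$ at some $\bx$. The term of $\ell$ at that point is one of
finitely many fixed strictly concave functions. Hence
$\ell(g)\le\ell^*-\delta$ for an absolute constant $\delta>0$, and we take
$\varepsilon=\delta/3$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

We described the discrimination functions of all Bayesian network and Markov
network classifiers in one theorem, as sums of local terms subject to a sign
condition. For chain graphs, a single graphical condition decides whether these
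functions form a linear space, whether they realize all the decisions of their
linear span, and whether the conditional likelihood is free of spurious local
suprema. When the condition fails, both recognition and estimation can be
NP-hard.

Three questions remain. For chain graphs outside the scope of
Theorem~\ref{theo:balanced} we have only the implicit description of
Lemma~\ref{lem:sum}, and Remark~\ref{rem:flag} shows that an explicit one cannot
always be polyhedral. For an arbitrary collection of statements,
Theorem~\ref{theo:arbitrary} identifies the only possible linear space, but we
have no combinatorial criterion for when it is attained. Finally, we do not
know whether recognizing the decision functions of a Bayesian network is as
hard as recognizing its discrimination functions.

\end{document}
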